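# Arbitrarily Small Differences in Learning Rates Can Break Fictitious Play in Identical-Interest Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fictitious play with heterogeneous learning rates in games with identical interests. Players best respond to the product of their beliefs about individual opponents. Their step sizes vanish, are not summable, and have ratios with positive finite limits. In repeated play, we show that beliefs converge to equilibrium in every such game if and only if any two players learn about any third player at asymptotically the same rate. Otherwise, play cycles on an open set of $4\times4\times4$ games, which depends on the step sizes, even from uniform priors. For two-timescale fictitious play in stochastic games, two players suffice. For every discount factor in $(0,1)$ and every limiting ratio of the $Q$-function step sizes other than one, we construct an irreducible two-state identical-interest game and initial beliefs for which the dynamics cycle almost surely.

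## 1. Introduction

Fictitious play is a standard explanation of how independent agents could reach an equilibrium. Its two central guarantees concern two-player zero-sum games (Robinson, 1951) and games with identical interests (Monderer and Shapley, 1996). Both have been extended to stochastic games (Sayin, Parise and Ozdaglar, 2022; Baudin and Laraki, 2022; Sayin, Zhang and Ozdaglar, 2022). In these results all players use the same step sizes. Independent agents have no reason to do so, and experimental subjects differ considerably in how they weight the past (Cheung and Friedman, 1997).

Sayin and Cetiner (2022) asked whether convergence survives player-dependent learning rates. They proved that it does in repeated two-player zero-sum games. They also proved it in zero-sum stochastic games when the discount factor satisfies $\gamma<d_\alpha d_\beta$, where $d_\alpha,d_\beta\in(0,1]$ are the limiting ratios of the step sizes at the two timescales. Arslantas et al. (2023) covered a larger family of learning rules, again for zero-sum games with small discount factors. Sayin and Cetiner left games that are not zero-sum as an open direction.

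For identical interests, known robustness results allow perturbations that vanish, or beliefs that eventually merge (Leslie and Collins, 2006; Fudenberg and Takahashi, 2011; Swenson et al., 2017). Unequal learning rates are not of this kind. Two players who average the same observations at different rates keep disagreeing as long as play keeps changing.

In this paper, we show that such disagreement can keep play changing forever. We use step sizes with positive finite limiting ratios, as Sayin and Cetiner do. For repeated games, we identify exactly the learning rates for which the Monderer–Shapley theorem holds. With three or more players and one rate per player, all rates must be asymptotically equal. Otherwise there are games, depending on the rates, in which the failure is robust to the payoffs, the priors, the tie-breaking rule and small logit noise. There are also games in which the common payoff swings over almost its whole range. For stochastic games, we construct cycles with only two players, for every $\gamma\in(0,1)$ and every $d_\beta\in(0,1)$. Thus the theorem of Sayin and Cetiner has no counterpart for identical interests: no positive discount factor is small enough to offset a given amount of heterogeneity.

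These cycles differ from those of Foster and Young (1998), whose coordination games do not have identical payoffs. They also differ from the instability caused by unequal adjustment speeds in concave games with zero total utility (arXiv:2612.39751). There the players respond to a common profile, which is the harmless case in our setting. We borrow three ideas. Long improvement paths along which fictitious play moves slowly appear in Panageas et al. (2023). The improvement principle is due to Monderer and Sela (1997). The observation that agents with different beliefs can each find a trade attractive is familiar from Morris (1994).

Section 2 describes the dynamics and Section 3 states the results. Section 4 proves them, Section 5 gives an example, and Section 6 concludes. Appendices A–F contain the proofs of the lemmas.

## 2. Independent Learning in (Identical-interest) Stochastic Games

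An identical-interest stochastic game with $n\ge2$ players is a tuple $\langle S,A,r,p,\gamma\rangle$. The state set $S$ and the action set $A=A^1\times\dots\times A^n$ are finite. When the profile $a$ is played at state $s$, every player receives $r(s,a)$ and the next state has law $p(\cdot\,|s,a)$. Every player maximizes $\mathbb E\sum_k\gamma^kr(s_k,a_k)$. A *stationary equilibrium* is a profile of strategies $\pi^j:S\to\Delta(A^j)$ from which no player can profitably deviate.

At stage $k$, player $i$ holds a belief $\pi_k^{ij}(s)\in\Delta(A^j)$ about each $j\ne i$ and an estimate $Q_k^i$ of the $Q$-function. Let $\pi_k^{i,-i}(s)$ be the product of her beliefs about the others. We extend payoffs to mixed strategies by taking expectations. Her action and her value estimate satisfy

$$a_k^i\in\arg\max_{a^i}Q_k^i\big(s_k,a^i,\pi_k^{i,-i}(s_k)\big),\qquad v_k^i(s)=\max_{a^i}Q_k^i\big(s,a^i,\pi_k^{i,-i}(s)\big).\tag{1}$$

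Only the beliefs at the current state $s=s_k$ are updated. If $c$ is the number of earlier visits to $s$, then for all $j\neq i$ and all $a$,

$$\begin{aligned}\pi_{k+1}^{ij}(s)&=\pi_k^{ij}(s)+\alpha_c^{ij}\big(a_k^j-\pi_k^{ij}(s)\big),\\ Q_{k+1}^i(s,a)&=Q_k^i(s,a)+\beta_c^i\Big(r(s,a)+\gamma\sum_{s'}p(s'|s,a)v_k^i(s')-Q_k^i(s,a)\Big).\end{aligned}\tag{2}$$

All step sizes lie in $(0,1)$. For $n=2$, these are the dynamics of Sayin and Cetiner (2022).

Suppose that there is one state, with payoff function $u$, and that $Q_0^i=u$. Then $Q_k^i-u$ does not depend on the actions. For every $\gamma$, the dynamics reduce to heterogeneous fictitious play in a repeated game:

$$a_k^i\in\arg\max_{a^i}u(a^i,\pi_k^{i,-i}),\qquad \pi_{k+1}^{ij}=\pi_k^{ij}+\alpha_k^{ij}(a_k^j-\pi_k^{ij}).\tag{3}$$

**Definition 1.** The beliefs *converge to equilibrium* if $\min_\pi\max_{i\ne j,\,s}\|\pi_k^{ij}(s)-\pi^j(s)\|\to0$, where the minimum is over stationary equilibria.

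## 3. Convergence Results

**Assumption 1 (Belief Step Sizes).** There is a positive sequence $\alpha_k\to0$ with $\sum_k\alpha_k=\infty$ such that $\alpha_k^{ij}/\alpha_k\to\lambda^{ij}\in(0,\infty)$ for all $i\neq j$.

We call $\lambda^{ij}$ the rate at which player $i$ learns about player $j$.

**Theorem 1 (Characterization).** *Under Assumption 1, the following are equivalent.*

*(i) In every finite $n$-player identical-interest game, the beliefs in (3) converge to equilibrium, for all priors and all ways of breaking ties.*

*(ii) $\lambda^{ij}=\lambda^{i'j}$ for all distinct players $i,i',j$.*

So the rate may depend on who is observed, but not on who observes. If (ii) fails, we can number the players so that $\lambda^{12}<\lambda^{32}$ and give each further player a single action. The implication from (i) to (ii) therefore follows from part (a) of the next theorem.

**Theorem 2 (Robust Cycles).** *Let $n=3$, let Assumption 1 hold with $\lambda^{12}<\lambda^{32}$, and let $\eta\in(0,1/4]$.*

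*(a) There are a nonempty open set of $4\times4\times4$ identical-interest games and a pure profile $P$ with the following properties. No equilibrium of these games has every player giving probability at least $0.9$ to her action in $P$. Yet if the priors give each action probability at least $\eta$, then under (3), with any tie-breaking, there are infinitely many stages at which every belief gives probability at least $0.98$ to the action in $P$.*

*(b) Suppose also that $\sum_k\alpha_k^2<\infty$. In the same games and from the same priors, let each player choose $a^i$ with probability proportional to $\exp(u(a^i,\pi_k^{i,-i})/\nu)$. For all sufficiently small $\nu>0$, the conclusion of (a) holds with probability at least $1-\eta$.*

*(c) There are a finite identical-interest game with payoffs in $[0,1]$ and a common prior for which (3), with any tie-breaking, satisfies*

$$\liminf_k u(a_k)\le\eta\qquad\text{and}\qquad\limsup_k u(a_k)\ge1-\eta.$$

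Logit equilibria approach the Nash equilibria as $\nu\to0$. Hence (b) shows that the convergence of stochastic fictitious play in potential games (Hofbauer and Sandholm, 2002) also depends on common rates.

The games depend on the step sizes. In our construction, the largest penalties grow exponentially in $1/(1-\lambda^{12}/\lambda^{32})$, so the gain from a single move is small relative to the payoff range. Part (c) shows that the accumulated effect need not be small.

**Corollary 1 (Player-dependent Rates).** *Let Assumption 1 hold with $\lambda^{ij}=\lambda^i$. The beliefs in (3) always converge to equilibrium in identical-interest games if and only if $n=2$ or $\lambda^1=\dots=\lambda^n$.*

Two players in a repeated game have no third player to disagree about. In a stochastic game, they can disagree about the value of a state.

**Assumption 2 (Value Step Sizes).** We have $n=2$, $\sum_c\beta_c^i=\infty$ and $\beta_c^i/\alpha_c\to0$ for $i=1,2$, and $\beta_c^2/\beta_c^1\to d_\beta\in(0,1]$.

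Together, Assumptions 1 and 2 are the step-size conditions of Sayin and Cetiner (2022).

**Theorem 3 (Stochastic Games).** *Let Assumptions 1 and 2 hold with $d_\beta<1$, and let $\gamma\in(0,1)$. There is a two-player, two-state identical-interest game with discount factor $\gamma$, payoffs in $[-1,1]$ and positive transition probabilities, and there are initial beliefs, such that under (1)–(2), with any tie-breaking, almost surely:*

- *the beliefs do not converge to equilibrium;*
- *at one state $s$, both players have $\liminf_kv_k^i(s)\le0.01$ and $\limsup_kv_k^i(s)\ge0.99$.*

## 4. Proofs of the Results

### 4.1 Proof of Theorem 1

It remains to show that (ii) implies (i). We use the potential argument of Monderer and Shapley (1996), with Sard's theorem as in Benaïm et al. (2005).

Write $\lambda^{ij}=\lambda_j$. For each $j$, fix one observer and let $\pi_k^j$ be her belief about $j$. For any other observer $i$, condition (ii) gives

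$$\|\pi_{k+1}^{ij}-\pi_{k+1}^j\|\le(1-\alpha_k^{ij})\|\pi_k^{ij}-\pi_k^j\|+o(\alpha_k^{ij}).$$

Hence $\pi_k^{ij}-\pi_k^j\to0$, and $a_k^j$ is a best response to $\pi_k^{-j}$ up to an error $o(1)$. By multilinearity,

$$u(\pi_{k+1})-u(\pi_k)=\alpha_k\big(G(\pi_k)+o(1)\big),\qquad G(\pi):=\sum_j\lambda_j\Big(\max_{a^j}u(a^j,\pi^{-j})-u(\pi)\Big).\tag{4}$$

The function $G$ is Lipschitz and nonnegative, and its zero set $E$ is the set of equilibria. Each equilibrium is a critical point of $u$ on the relative interior of its face of $\prod_j\Delta(A^j)$. By Sard's theorem, the compact set $u(E)$ has measure zero.

Suppose that $u(\pi_k)$ does not converge. Strictly between its lower and upper limits there is a nondegenerate closed interval $I$ disjoint from $u(E)$, and $G$ is bounded away from zero on $u^{-1}(I)$. By (4), for large $k$ the sequence $u(\pi_k)$ increases whenever it lies in $I$, and its steps are shorter than $I$. It therefore cannot cross $I$ downward infinitely often, a contradiction.

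Now suppose that $G(\pi_k)\ge2\delta>0$ infinitely often. Since $\|\pi_{k+1}-\pi_k\|=O(\alpha_k)$, we have $G\ge\delta$ after each such stage until the $\alpha_k$ have summed to a fixed positive amount. By (4), $u(\pi_k)$ then rises by a fixed amount, which contradicts its convergence. Thus $G(\pi_k)\to0$, and the beliefs converge to equilibrium. ∎

### 4.2 Proof of Theorem 2

**Time.** Put $\ell_k^{ij}=-\log(1-\alpha_k^{ij})$ and $\ell_k=\min_{i\ne j}\ell_k^{ij}$. The *time* of stage $k$ is $\tau_k=\sum_{k'<k}\ell_{k'}$, which tends to infinity. There are $\Lambda\ge1$, $d\in(0,1)$ and $k_0$ such that $\ell_k^{ij}\le\Lambda\ell_k$ for all $k$, and

$$\ell_k^{ij}\le1,\qquad \ell_k^{12}\le d\,\ell_k^{32}\qquad(k\ge k_0).\tag{5}$$

Over a time $\Delta$, every belief weight keeps at least the fraction $e^{-\Lambda\Delta}$ of its value. The weight of an action that is not played keeps at most the fraction $e^{-\Delta}$.

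Set $\rho=\frac12e^{-21\Lambda}$, $K=30/\rho$ and $\Theta=43+\log(10K)$. Since $d<1$, we can choose $L\ge K$ with

$$\Lambda^{-1}\log(\rho L/11)\ge1+\log(20K),\qquad \rho L(20L)^{-d}e^{-\Lambda\Theta}\ge60.\tag{6}$$

This is the only place where $d<1$ is needed.

**The game.** Let $M$ be a positive multiple of $9$ and let $H\ge4L$. The elements of $\mathbb Z_M$ are called *labels*, and $|m|$ is the cyclic distance from $m$ to $0$. Player $i$'s actions are the labels congruent to $i$ modulo $3$, together with one extra action $\star$. From now on, $\equiv$ means congruence modulo $9$. We write a profile as the set of its three actions, and put

$$P_t=\{t-2,\,t-1,\,t\}.$$

The payoff has four ingredients.

- Let $g(P_t)\in\{1,\dots,9\}$ be the residue of $t$ modulo $9$, and let $g=0$ at all other profiles.
- Let $h(a)=\frac1{100}\min_{m\in a}|m|$, where $|\star|=0$. This term is needed only for part (c).
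- Let $D(a)=1$ if $a=\{m-2,m,m+2\}$ with $m\equiv7$, and $D(a)=0$ otherwise.
- Let $w$ be a symmetric penalty on pairs of actions of different players. For labels, put $w(l,m)=0$ if $|l-m|\le2$, put $w(m,m+4)=L$ if $m\equiv5$, put $w(m,m+4)=0$ if $m\equiv6$, and put $w=K$ otherwise. Put $w(\star,m)=0$ if $m\in P_2$, and $w=H$ for all other pairs containing a star.

Two labels *conflict* if their penalty is positive. The common payoff is

$$u(a)=g(a)+h(a)-\sum_{\{l,m\}\subset a}w(l,m)-L\,D(a)-H\cdot\#\{\text{stars in }a\}.\tag{7}$$

We call a play *admissible* if the beliefs follow (3) and each action has expected payoff within $1/4$ of the maximum. Replacing a star by the player's label in $P_2$ gains at least $H-3L>1$. Hence stars never occur in an admissible play.

For a given player, let $x_l$ be the weight that she gives to an opponent's action $l$. We write $x_l^i$ when the player must be specified. Up to a term independent of $m$, her expected payoff from the label $m$ is $R(m)-B(m)$, where

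$$R(m)=\mathbb E\,(g+h)(m,a^{-i}),\qquad B(m)=\sum_lw(m,l)x_l+L\,\mathbb E\,D(m,a^{-i}).$$

We bound $B$ by the linear function

$$\bar B(m)=2\sum_lw(m,l)x_l+\mathbb I_{\{m\equiv7\}}\,Lx_{m+2}.$$

For $m\equiv5$ and $m\equiv9$, the term of $B(m)$ involving $D$ is at most the pair term with coefficient $L$. For $m\equiv7$, it equals $Lx_{m-2}x_{m+2}$. Therefore

$$B(m)\le\bar B(m),\qquad\text{and}\qquad\bar B(m)\le2B(m)\ \text{ if }m\not\equiv7\text{ or }x_{m-2}\ge\tfrac12.\tag{8}$$

The *spread* of a belief around a label $m$ of the observed player is $\sum_lx_l|l-m|$, with the convention $|\star-m|=1$. We say that the beliefs are *settled at $t$* if all six have spread at most $0.01$ around the relevant label of $P_t$, and $\bar B(m)\le0.01$ for each $m\in P_t$.

The following lemma is the core of the argument. It is proved in Appendix A.

**Lemma 1 (Cycling).** *Suppose that, in an admissible play, the beliefs are settled at $2$ at some stage $k\ge k_0$. Then for every $t\not\equiv9$, they are settled at $t$ infinitely often, and $P_t$ is played infinitely often.*

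The stars steer the early play into this cycle, as shown in Appendix B.

**Lemma 2 (Entry).** *If $H$ is large enough, the hypothesis of Lemma 1 holds in every admissible play whose priors give each star probability at least $\eta$. If the priors are point masses on the stars, $H$ can be chosen independently of $M$.*

**Part (a).** Take $M=9$, take $H$ from Lemma 2, and let $P=P_3$. Consider the games $\tilde u$ with $\|\tilde u-u\|_\infty<1/16$. A best response in $\tilde u$ is within $1/8$ of optimal in $u$. By Lemmas 1 and 2, the beliefs are settled at $3$ infinitely often.

Suppose that, in an equilibrium of $\tilde u$, every player gives probability at least $0.9$ to her label in $P_3$. Stars are not used. Each label of $P_3$ has $B\le0.2K$, whereas a label conflicting with $P_3$ has $B\ge0.9K$. Since $0\le R\le10$ and $K\ge60$, only the labels $0,\dots,4$ can be used. Against both $\{1,2\}$ and $\{4,2\}$, label $3$ earns at least $0.97$ more than label $0$ in $u$. So player 3 plays $3$, and player 2 plays $2$. Then label $4$ earns at least $0.97$ more than label $1$, a contradiction.

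**Part (b).** Let the players make logit choices in $\tilde u$. Call a choice a *mistake* if it is more than $1/16$ worse than a best response. Replace every mistake by a best response. This gives a sequence $\hat a_k$, which generates beliefs $\hat\pi_k^{ij}$ from the same priors. Appendix C proves the following.

**Lemma 3.** *If $\sum_k\alpha_k^2<\infty$, then $\sup_k\|\pi_k^{ij}-\hat\pi_k^{ij}\|_1\to0$ in probability as $\nu\to0$, uniformly in the priors and in $\tilde u$.*

For small $\nu$, the following therefore holds with probability at least $1-\eta$. At all stages, the two sets of beliefs differ by at most $0.01$, and their expected payoffs in $u$ differ by at most $1/32$. On this event $\hat a_k$ is an admissible play, because $\frac1{16}+\frac18+\frac2{32}=\frac14$. Lemmas 1 and 2 apply to $\hat\pi_k$, and (b) follows.

**Part (c).** Let the priors be point masses on the stars, and fix $H$ independently of $M$. Then $-7H\le u\le9+M/200$. The profile $P_2$ has payoff $2$. Some $P_t$ with $t\not\equiv9$ has payoff at least $(M/2-4)/100$. Both are played infinitely often. Rescale $u$ affinely to $[0,1]$ and take $M$ large. ∎

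### 4.3 Proof of Theorem 3

The symbols $M$ and $P_t$ take new meanings in this subsection and in Appendices D–F.

**The game.** Let $\omega=1-2^{-d_\beta}$, so that $0<\omega<1/2$. Choose $\omega<\theta_2<\theta_1<1/2$. Choose $\zeta>0$ so small that $Z:=20\zeta/\omega$ satisfies

$$7Z\le\min\{\omega/2,\ \theta_2-\omega,\ 1/2-\theta_1\}.\tag{9}$$

Then $\zeta\le Z/40<10^{-3}$. Put $\kappa=\zeta(1-\gamma)/7$, $\varepsilon=\gamma\kappa$ and $\mu=\varepsilon\zeta$.

Let $M=b+5$, where the odd integer $b$ is chosen below. Player 1 owns the odd labels of $\mathbb Z_M$, and player 2 owns the even labels. Put $P_t=\{t-1,t\}$. Let $\sigma(P_t)=1$ for odd $t\in[1,b]$, and let $\sigma=0$ at all other profiles. There are two states, $s$ and $o$, with

$$p(s|s,a)=\kappa(1+\sigma(a)),\qquad p(s|o,a)=\kappa,\qquad r(o,a)=0.$$

At $s$, the payoff is $r_t$ at $P_t$ and $-1$ at every other profile. Define

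$$q_t(W)=r_t+\varepsilon\sigma(P_t)W,\qquad\Gamma_t(W)=q_t(W)-q_{t-1}(W).$$

Thus $\Gamma_t(W)$ is the gain from moving from $P_{t-1}$ to $P_t$, as seen by a player who values $s$ at $W$ more than $o$. We set $r_0=1$ and determine $r_1,\dots,r_{b+1}$ by the following table.

| $t$ | mover | $\Gamma_t(W)/\varepsilon$ |
|---|---|---|
| $1$ | 1 | $W-1/2$ |
| $2,4,\dots,b-1$ | 2 | $\theta_2-W$ |
| $3,5,\dots,b-2$ | 1 | $W-\theta_1$ |
| $b$ | 1 | $W+4$ |
| $b+1$ | 2 | $6\zeta-W$ |

Along the even indices from $2$ to $b-1$, the payoff falls by $\varepsilon(\theta_1-\theta_2)$ each time. Choose $b$ so that $r_{b-1}\in[0,\varepsilon]$. This forces $b>9$. Finally, let $(r_{b+2},r_{b+3},r_{b+4})=(\frac14,\frac12,\frac34)$. All $r_t$ lie in $[-\varepsilon,1]$, and $r_{b-1},r_b,r_{b+1}\in[0,\zeta]$.

Suppose that the players' valuations satisfy $W^2<\theta_2<\theta_1<W^1$. Then every step from $P_1$ to $P_b$ looks profitable to the player who takes it, although the payoff falls from about $1$ to about $0$.

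**Reduction.** We index the visits to $s$ by $c$, and fix a large $c_0$. The initial beliefs at $s$ are point masses on $P_0$, and those at $o$ are arbitrary. The initial $Q$-functions are

$$Q_0^i(s,a)=r(s,a)+\varepsilon\sigma(a)W_0^i,\qquad Q_0^i(o,a)=0,\qquad W_0^i=1-\prod_{c<c_0}(1-\beta_c^i)^{-1}.$$

This choice of $W_0^i$ serves only to wait out the early step sizes. Appendix D proves the following.

**Lemma 4.** *Along every state sequence, there are scalars $W^i,C^i,O^i$ such that $Q^i(s,a)=r(s,a)+\varepsilon\sigma(a)W^i+C^i$ and $Q^i(o,a)=O^i$. The scalar $W^i$ changes only at visits to $s$, where*

$$W_{c+1}^i=W_c^i+\beta_c^i(y_c^i-W_c^i),\qquad y^i:=v^i(s)-O^i.\tag{10}$$

*The profile $P_0$ is played at visits $0,\dots,c_0$, and $|W_{c_0}^i|\le\zeta$. For $c\ge c_0$,*

$$|W_c^i|\le3,\qquad|O^i|\le\zeta,\qquad\Big|y_c^i-\max_{a^i}r\big(s,a^i,\pi^{i,-i}(s)\big)\Big|\le\zeta.\tag{11}$$

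From now on, $\Gamma_t$ is evaluated at the current $W^i$ of the owner of $t$. We write $o(1)$ for a quantity that tends to zero as $c_0\to\infty$, uniformly over visits $c\ge c_0$ and over state sequences, with the game fixed. A run of visits is *short* if $\sum\alpha_c$ over it is bounded by a constant independent of $c_0$.

We have $|W_{c+1}^i-W_c^i|\le6\beta_c^i$ and $\beta_c^i/\alpha_c\to0$. Hence $W^i$ changes by $o(1)$ over a short run. Conversely, if some $W^i$ changes by a fixed positive amount over a run, then every action not played in that run has weight $o(1)$ at its end.

The next two lemmas hold for large $c_0$. They are proved in Appendices E and F.

**Lemma 5 (Steps).** *Suppose that $P_t$ is played at a visit $c\ge c_0$.*

*(i) At the next visit, the owner of $t-1$ plays $t-1$ or $t+1$. The owner of $t$ plays $t$ or $t-2$, and she plays $t$ if $\Gamma_t\ge\mu$.*

*(ii) If $\Gamma_{t+1}\ge2\mu$, then play leaves $P_t$ within a short run.*

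*(iii) If $\Gamma_t,\dots,\Gamma_{t'}\ge3\mu$, where $t<t'\le t+M$, then play passes through $P_t,\dots,P_{t'}$ in order within a short run.*

Play makes long *rests* at $P_0$ and $P_b$. For $t\in\{0,b\}$, call the owner of $t+1$ the *keeper*. Her *threshold* is the zero of $\Gamma_{t+1}$, which is $1/2$ for $t=0$ and $6\zeta$ for $t=b$. Put $\bar r=1$ for $t=0$ and $\bar r=0$ for $t=b$.

**Lemma 6 (Rests).** *Let $t\in\{0,b\}$, and suppose that $P_t$ is played at a visit $c\ge c_0$. Suppose that $\Gamma_{t+1}\le-\varepsilon\omega/4$ and that the keeper's belief satisfies $x_{t+2}\le x_{t-2}/5$.*

*Then play stays at $P_t$ for finitely many visits and moves to $P_{t+1}$ when the keeper's $W^i$ is within $o(1)$ of her threshold. Except during a short initial run, $|y^i-\bar r|\le3\zeta$ for both players throughout the rest. If $\Gamma_{t+2}\ge2\mu$ at the end of the rest, then play moves from $P_{t+1}$ to $P_{t+2}$ within a short run.*

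Let $\Pi^i$ be the product of the factors $1-\beta_c^i$ over a rest. By (10) and Lemma 6,

$$\big|W_{\rm end}^i-\Pi^iW_{\rm start}^i-(1-\Pi^i)\bar r\big|\le3\zeta(1-\Pi^i)+o(1).\tag{12}$$

By Assumption 2, $\Pi^2=(\Pi^1)^{d_\beta+o(1)}$.

**The cycle.** Consider a visit at which $P_0$ is played, $|W^1|,|W^2|\le Z$, and player 1 has $x_2\le x_{-2}/5$. Visit $c_0$ is of this kind. We show that play goes once around the labels and reaches another such visit.

*Rest at $P_0$.* Lemma 6 applies, and the rest ends with $W^1=1/2+o(1)$. By (12), $|W^i-(1-\Pi^i)|\le Z+o(1)$ for both players. Hence $|\Pi^1-1/2|\le Z+o(1)$. The map $x\mapsto x^{d_\beta}$ is $4$-Lipschitz on $[1/4,1]$, so

$$|W^2-\omega|\le5Z+o(1).$$

*Descent.* By (9), each of $\Gamma_2,\dots,\Gamma_b$ is now at least $\varepsilon Z\ge40\mu$. By Lemmas 5 and 6, play reaches $P_b$ within a short run. On arrival, $W^1=1/2+o(1)$ and $W^2\ge\omega/2$, so $\Gamma_{b+1}\le-\varepsilon\omega/4$.

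We check the remaining condition of Lemma 6, with $t=b$. The labels $t$ and $t+2$ were not played between the start of the preceding rest and this arrival. So the keeper has $x_t+x_{t+2}=o(1)$. Every $1+q_{t'}(W^i)$ lies in $[0.9,2.1]$. Measured from the level $C^i-1$, her current action $t-1$ earns at most $2.1(x_{t-2}+x_t)$. Some label has weight at least $2/M$, so some action earns at least $1.8/M$. Since $t-1$ is a best response, $x_{t-2}\ge0.8/M-o(1)$. Therefore $x_{t+2}\le x_{t-2}/5$.

*Rest at $P_b$.* This rest ends with $W^2=6\zeta+o(1)$. By (12), $\Pi^1\le\Pi^2\le18\zeta/\omega+o(1)$, and then

$$|W^1|\le9\zeta/\omega+3\zeta+o(1)\le0.6Z.$$

*Ascent.* The gains $\Gamma_{b+2},\dots,\Gamma_{b+5}$ are at least $1/5$. So play returns to $P_0$ within a short run, with $|W^1|,|W^2|\le Z$. The check made after the descent applies unchanged with $t=0$, and gives $x_2\le x_{-2}/5$. This closes the cycle.

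State $s$ is visited infinitely often almost surely, so the cycle repeats forever. By Lemma 6 and (11), $v^i(s)\ge1-4\zeta$ and $v^i(s)\le4\zeta$ each hold infinitely often.

The sums of $\alpha_c$ over successive rests at $P_b$ tend to infinity. Hence $P_b$ is a limit point of the beliefs at $s$. Under a stationary profile that plays $P_b$ at $s$, the true difference $W$ between the values of $s$ and $o$ satisfies $W=r_b+\varepsilon W$. Thus $W\le2\zeta$ and $\Gamma_{b+1}(W)>0$, so player 2 has a profitable deviation. The set of equilibria is closed, so the beliefs do not converge to equilibrium. ∎

## 5. Illustrative Example

Let $\alpha_k^{ij}=\lambda^i/(k+1+\lambda^i)$, with $\lambda^1=\lambda^2=1$ and $\lambda^3=1.01$. Players 1 and 2 follow classical fictitious play. Player 3 gives the observation from stage $k$ a weight of order $k^{0.01}$. Theorem 2(a) applies, and with $\eta=1/4$ it covers uniform priors.

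The table shows the game (7) for $M=9$, without the stars and the small term $h$. Each cell lists the payoffs for $a^2=2,5,8$.

| | $a^3=3$ | $a^3=6$ | $a^3=9$ |
|---|---|---|---|
| $a^1=1$ | $\mathbf 3,\ -K,\ -K$ | $-K,\ -K,\ 0$ | $\mathbf 2,\ -K-L,\ \mathbf 1$ |
| $a^1=4$ | $\mathbf 4,\ \mathbf 5,\ -2K$ | $-K,\ \mathbf 6,\ -K$ | $-K,\ -K-L,\ -2K$ |
| $a^1=7$ | $-2K,\ -K,\ -2K$ | $-2K,\ \mathbf 7,\ \mathbf 8$ | $-K,\ -2L,\ \mathbf 9$ |

Play climbs through the bold entries. Player 3 takes the last step, to the optimum $9$, once her weight on player 2's old action $5$ has fallen to order $1/L$. Player 1 forgets more slowly and still gives that action a weight of order at least $L^{-d}$. Her expected loss from the entry $-2L$ soon becomes of order at least $L^{1-d}$, so she leaves for the entry $1$. Player 2 moves on before player 1 has forgotten, and the climb starts again. The players thus reach the unique optimum infinitely often and abandon it every time.

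## 6. Conclusion

For step sizes with positive finite limiting ratios, fictitious play converges in all repeated identical-interest games exactly when all observers of each player learn at asymptotically the same rate. In two-player identical-interest stochastic games, any limiting difference in the value rates can cause cycles, at any positive discount factor. In both settings, players who disagree can each accept a move while their moves together lower the common payoff, and the resulting change in play renews the disagreement.

Our results do not cover step-size ratios that tend to zero or have no limit, and Theorem 3 makes no claim for $d_\beta=1$. It also remains open how small the penalties, or the action sets in Theorem 3, can be for a given amount of heterogeneity.

## Appendix A. Proof of Lemma 1

Suppose that the beliefs are settled at some $t\not\equiv9$ at a stage $k_1\ge k_0$. Put $t^+=t+2$ if $t\equiv8$, and $t^+=t+1$ otherwise. Let $T$ be the first stage from $k_1$ on at which $P_t$ is not played. Let $T'$ be the first stage with $\tau_{T'}\ge\tau_T+20$, with $T'=\infty$ if $T=\infty$. By (5), $\tau_{T'}\le\tau_T+21$.

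We show that $T<\infty$, that $P_{t^+}$ is played, and that the beliefs are settled at $t^+$ at stage $T'$. We call this the *passage from $t$*. The lemma follows by induction, starting from $t=2$ and beginning each passage at the stage $T'$ of the previous one.

**Common estimates.** The beliefs remain settled at $t$ up to and including stage $T$. Call the labels of $P_t\cup P_{t^+}$ *active*. Call a stage $k\in[k_1,T']$ *clean* if only active labels were played at stages $k_1,\dots,k-1$. The following hold at clean stages.

- **(C1)** Each belief gives weight at least $\rho$ to the relevant label of $P_t$.
- **(C2)** Each belief gives weight at most $0.01$ to inactive actions. It has spread at most $4$ around each active label of the observed player.
- **(C3)** For an active label $m$, $\bar B(m)$ involves only weights of inactive actions, so it decays at least as fast as $e^{-\tau_k}$. The only exception is $m\equiv7$ when $t\equiv8$.

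We derive two rules for clean stages.

**Rule 1.** *If a player has an active label $m$ with $\bar B(m)\le1$, then the label $m'$ that she plays has $B(m')\le11$. In particular, $m'$ conflicts with no label of $P_t$.*

For either opponent $j$, we have $h(m',a^{-i})-h(m,a^{-i})\le|a^j-m|/100$. By (C2), $\mathbb E|a^j-m|\le8$. Hence $R(m')-R(m)\le9.08$, and admissibility gives $B(m')\le9.08+1+0.25\le11$. A conflict with $P_t$ would give $B(m')\ge K\rho=30$ by (C1).

For the second rule, let $m'=m\pm3$. Say that $m$ *beats* $m'$ against $a^{-i}$ if $g(m,a^{-i})\ge g(m',a^{-i})+1$, or if $m'$ conflicts with a label of $a^{-i}$.

**Rule 2.** *If $\bar B(m)\le1/2$ and the player believes with probability at least $0.98$ that $m$ beats $m'$, then she does not play $m'$. By (C2), it suffices that $m$ beats $m'$ against all active pairs.*

Indeed, the expected advantage of $m$ is at least $0.98-9(0.02)-0.03-0.5=0.27>1/4$. Here $0.03$ bounds the difference in $h$.

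Finally, by the definition of $w$, the only inactive labels that conflict with no label of $P_t$ are $t-3$ and, when $t\equiv1$, also $t-4$.

**Passages from $t\equiv1,\dots,7$.** When $t\equiv1$, we use the following inequality, which is verified at the end of this appendix:

$$Lx_{t-5}^1x_{t-1}^1\ge30\quad\text{at every clean stage}.\tag{13}$$

At a clean stage, Rule 1 applies to each player with her label in $P_t$. If $t\not\equiv1$, then $t$ beats $t-3$ against both $\{t-2,t-1\}$ and $\{t+1,t-1\}$, so Rule 2 excludes $t-3$. If $t\equiv1$, then (13) gives $B(t-3)\ge30$, so Rule 1 excludes $t-3$. In that case $t-1$ beats $t-4$ against both $\{t-2,t\}$ and $\{t+1,t\}$, so Rule 2 excludes $t-4$. By induction, all stages up to $T'$ are clean.

The label $t+1$ beats $t-2$ against the only active pair, $\{t-1,t\}$. So $t-2$ is not played once $\bar B(t+1)\le1/2$, and (C3) gives $T<\infty$. At stage $T$ the label $t+1$ is played, so $\bar B(t+1)\le22$ by Rule 1 and (8). Since $22e^{-4}<1/2$, the profile $P_{t+1}$ is played at every stage from time $\tau_T+4$ until $T'$. At $T'$, the spreads around $P_{t+1}$ are at most $4e^{-15}$, and its labels have $\bar B\le22e^{-20}$. The beliefs are settled at $t+1$.

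**Passage from $t\equiv8$.** We write $5,\dots,11$ for the labels $t-3,\dots,t+3$. The active labels are $6,\dots,10$.

Two facts hold at stage $k_1$. First, (C1) for the preceding passage gives $x_5^1,x_5^3\ge\rho$. Second, no label of $P_t$ belongs to $P_2$. Being settled at $t$ therefore implies that stars contribute at most $0.01$ to every $\bar B(m)$, and this remains true at all later stages.

The label $8$ beats $5$ against all active pairs. Against $\{6,10\}$ this is because $5$ conflicts with $10$, and against the other three pairs it follows from the values of $g$. The label $9$ beats $6$ against both $\{7,8\}$ and $\{10,8\}$. Up to and including stage $T$, Rule 1 applies to the labels of $P_t$, and Rule 2 also excludes $10$, since $7$ beats $10$ against $\{6,8\}$. It follows that $T<\infty$ and that player 3 plays $9$ at stage $T$. Moreover,

$$\bar B(9)\le22\ \text{ at stage }T,\qquad\bar B(9)>\tfrac12\ \text{ at stages }k_1,\dots,T-1.$$

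The first bound gives $x_5^3\le11/L$ at stage $T$. Since $x_5^3\ge\rho$ at stage $k_1$, (6) yields $\tau_T-\tau_{k_1}\ge1+\log(20K)$. In each of $\bar B(9)$ and $\bar B(10)$, the terms with penalty $K$ total at most $4K$ at stage $k_1$. They therefore total at most $0.2$ at stages $T-1$ and $T$.

This has two consequences. First, $\bar B(10)\le0.21$ at stage $T$. Second, $2Lx_5^3>0.29$ at stage $T-1$, so $x_5^3\ge1/(20L)$ at stage $T$ by (5).

The label $5$ is not played at stages $k_1,\dots,T-1$. By (5), at stage $T$,

$$x_5^1\ge\rho\exp\Big(-d\sum_{k=k_1}^{T-1}\ell_k^{32}\Big)\ge\rho\,(x_5^3)^d\ge\rho(20L)^{-d}.$$

The second inequality in (6) now gives

$$Lx_5^1\ge60\quad\text{at all stages with }\tau_T\le\tau_k\le\tau_T+\Theta.\tag{14}$$

At clean stages after $T$, apply Rule 1 with the labels $10$, $8$ and $6$, and use Rule 2 to exclude $5$. By induction, all stages up to $T'$ are clean.

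From time $\tau_T+4$ on, $\bar B(9)\le1/2$, so player 3 plays $9$. From time $\tau_T+6$ on, we therefore have $x_9^1\ge1-e^{-1}\ge1/2$. By (14), $B(7)\ge Lx_5^1x_9^1\ge30$, so player 1 plays $10$ by Rule 1. Thus $P_{t+2}$ is played for a time of at least $13$ before $T'$. At $T'$, the spreads around $P_{t+2}$ are at most $4e^{-13}$, and its labels have $\bar B\le22e^{-20}$. The beliefs are settled at $t+2$.

**Verification of (13).** Every passage from a label $\equiv1$ directly follows a passage of the kind just treated, whose notation we keep. It starts with $\bar B(11)\le4K+0.01\le5K$. By (C3) and Rule 2, play leaves $\{8,9,10\}$ within a time $1+\log(10K)$. This step does not use (13).

All clean stages of the new passage therefore have time at most $\tau_T+21+(1+\log(10K))+21=\tau_T+\Theta$. At these stages $x_9^1\ge0.99$, by (C2). Hence (14) implies (13). ∎

## Appendix B. Proof of Lemma 2

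Suppose that only $P_2$ has been played before stage $k$. Let $m$ be a player's label in $P_2$, and let $m'$ be any other label of hers. Then

$$B(m')\ge H\eta e^{-\Lambda\tau_k},\qquad R(m')-R(m)+B(m)\le C:=9+M/100+3L.$$

Also, the spreads around $P_2$ are at most $Me^{-\tau_k}$, and $\bar B(m)\le4Le^{-\tau_k}$. Choose $k_1\ge k_0$ with $(M+4L)e^{-\tau_{k_1}}\le0.01$. Then choose $H\ge4L$ with $H\eta e^{-\Lambda\tau_{k_1}}>C+1$. By induction, $P_2$ is played up to stage $k_1$, where the beliefs are settled at $2$.

If the priors are point masses on the stars, the beliefs up to stage $k_1$ are supported on $P_2$ and the stars. Then $\bar B(m)=0$, the spreads are at most $e^{-\tau_k}$, and we can take $C=10$. So $k_1$ and $H$ can be chosen independently of $M$. ∎

## Appendix C. Proof of Lemma 3

Fix $i\ne j$, and let $\xi_k$ indicate a mistake by player $j$ at stage $k$. Its conditional mean $p_k$, given the past, is at most $\bar p:=3e^{-1/(16\nu)}$. We have

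$$\|\pi_k^{ij}-\hat\pi_k^{ij}\|_1\le2\sum_{l<k}\phi_l\,\alpha_l^{ij}\xi_l,\qquad\phi_l:=\prod_{l<l'<k}(1-\alpha_{l'}^{ij}).$$

The weights $\phi_l$ increase with $l$ and are at most $1$, and $\sum_{l<k}\phi_l\alpha_l^{ij}\le1$. Let $X_k=\sum_{l<k}\alpha_l^{ij}(\xi_l-p_l)$, which is a martingale. Summation by parts bounds the right-hand side by $2\bar p+4\sup_l|X_l|$. By Doob's inequality, $\mathbb E\sup_lX_l^2\le4\bar p\sum_l(\alpha_l^{ij})^2$. Since $\bar p\to0$ as $\nu\to0$, the lemma follows. ∎

## Appendix D. Proof of Lemma 4

Suppose that $Q^i$ has the stated form, and put $z^i=\gamma(\kappa v^i(s)+(1-\kappa)O^i)$. The update (2) moves $Q^i(o,a)$ toward $z^i$, and moves $Q^i(s,a)$ toward $r(s,a)+\varepsilon\sigma(a)y^i+z^i$. This preserves the form and gives (10). Both $C^i$ and $O^i$ start at zero and move toward $z^i$. If $|v^i(s)|\le2$ and $|O^i|\le2\zeta/7$, then $|z^i|\le2\kappa+2\gamma\zeta/7=2\zeta/7$. So $|C^i|,|O^i|\le2\zeta/7$ for as long as $|v^i(s)|\le2$.

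If the beliefs are point masses on $P_0$ and $W^1<1/2$, then each player's label in $P_0$ is her unique best response. In that case $v^i(s)=1+C^i$ and $|y^i-1|\le\zeta$. By induction, for $c\le c_0$ the value $W_c^i$ is within $\zeta$ of

$$1-\prod_{c\le c'<c_0}(1-\beta_{c'}^i)^{-1}.$$

This quantity is nonpositive and vanishes at $c=c_0$. The claims about visits $0,\dots,c_0$ follow.

Afterwards, $|W^i|\le3$ implies $|v^i(s)|\le2$. It also bounds the last expression in (11) by $3\varepsilon+4\zeta/7\le\zeta$. Then $|y^i|\le1+\zeta$, so (10) preserves $|W^i|\le3$. ∎

## Appendix E. Proof of Lemma 5

We use the improvement principle, allowing for a slow drift in the payoffs. Write $\alpha_c^i$ for player $i$'s belief step size. Let $U_c(m)$ be her expected value of $r(s,\cdot)+\varepsilon W_c^i\sigma$ when she plays $m$.

Suppose that she plays $m$ at visit $c$, and that against the opponent's actual action $m$ earns at least $\mu$ more than $m'$ in this payoff. Since $U_c(m)\ge U_c(m')$,

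$$U_{c+1}(m)-U_{c+1}(m')\ge\alpha_c^i\mu-6\varepsilon\beta_c^i>0$$

for large $c_0$. So she does not play $m'$ at the next visit. At $P_t$, every unilateral deviation other than those to $P_{t\pm1}$ loses at least $0.9$, and the deviation to $P_{t-1}$ loses $\Gamma_t$. This proves (i).

For the owner of $t-1$, we have $U(t+1)-U(t-1)\ge\Gamma_{t+1}x_t-3(1-x_t)$. While $P_t$ is played, $1-x_t$ is multiplied by $1-\alpha_c^i$ at each visit. Over a short run, $\Gamma_{t+1}$ stays above $\mu$. So the difference becomes positive within a short run, which proves (ii).

For (iii), apply (i) and (ii) at most $M$ times. The combined run is short, so all the gains stay above $2\mu$ during it. ∎

## Appendix F. Proof of Lemma 6

We have $\Gamma_0=1/4$ and $\Gamma_b\ge\varepsilon$. By Lemma 5(i), play can leave $P_t$ only for $P_{t+1}$. The keeper's advantage from making that move is

$$U(t+1)-U(t-1)=\Gamma_{t+1}x_t-e,\qquad e:=(1+q_{t-1})x_{t-2}-(1+q_{t+2})x_{t+2},\tag{15}$$

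where each $q$ is evaluated at her own $W^i$.

While her opponent plays $t$, the weights $x_{t-2}$ and $x_{t+2}$ shrink by a common factor. So $x_{t+2}\le x_{t-2}/5$ persists, and $e\ge0.4\,x_{t-2}\ge0$. Moreover,

$$e_{c+1}\le(1-\alpha_c^i)e_c+12\varepsilon\beta_c^i\,x_{t-2}\le e_c$$

for large $c_0$. We have $x_t>0$ once $t$ has been played. By (15), the keeper does not move while $\Gamma_{t+1}<0$.

After a short run, during which $\Gamma_{t+1}$ stays negative, both beliefs give weight at least $1-\zeta/2$ to $P_t$. Against the opponent's label in $P_t$, each player's largest stage payoff is within $\zeta$ of $\bar r$. By (11), $|y^i-\bar r|\le3\zeta$ for the remainder of the rest.

The keeper's $y^i$ then lies at least $3\zeta$ beyond her threshold. Since $\sum_c\beta_c^i=\infty$, her $W^i$ moves monotonically to the threshold, and would pass it by $\zeta$ if the rest continued. By the time it reaches the threshold, it has changed by at least $\omega/4$, so $x_t=1-o(1)$. Then (15) equals $\Gamma_{t+1}+o(1)$. Hence she moves, and she does so when $0\le\Gamma_{t+1}=o(1)$.

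Consider any short run after this move in which the opponent still plays $t$. The keeper's bound $|y^i-\bar r|\le3\zeta$ persists, so $\Gamma_{t+1}$ strictly increases. Also, $x_t$ does not decrease and $e$ does not increase. Thus (15) is strictly positive at each following visit, including the first visit at which the opponent changes her action. So the keeper does not return to $t-1$. If $\Gamma_{t+2}\ge2\mu$, then parts (i) and (ii) of Lemma 5 show that play moves to $P_{t+2}$ within a short run. ∎

## References

Y. Arslantas, E. Yuceel, Y. Yalin, and M. O. Sayin. Convergence of heterogeneous learning dynamics in zero-sum stochastic games. arXiv:2311.00778, 2023.

L. Baudin and R. Laraki. Fictitious play and best-response dynamics in identical interest and zero-sum stochastic games. In *International Conference on Machine Learning*, 2022.

M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 44:328–348, 2005.

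Y.-W. Cheung and D. Friedman. Individual learning in normal form games: Some laboratory results. *Games and Economic Behavior*, 19:46–76, 1997.

*Continuous best-response dynamics in concave games.* arXiv:2612.39751, 2026.

D. P. Foster and H. P. Young. On the nonconvergence of fictitious play in coordination games. *Games and Economic Behavior*, 25:79–96, 1998.

D. Fudenberg and S. Takahashi. Heterogeneous beliefs and local information in stochastic fictitious play. *Games and Economic Behavior*, 71:100–120, 2011.

J. Hofbauer and W. H. Sandholm. On the global convergence of stochastic fictitious play. *Econometrica*, 70:2265–2294, 2002.

D. S. Leslie and E. J. Collins. Generalised weakened fictitious play. *Games and Economic Behavior*, 56:285–298, 2006.

D. Monderer and A. Sela. Fictitious play and no-cycling conditions. Working paper, 1997.

D. Monderer and L. S. Shapley. Fictitious play property for games with identical interests. *Journal of Economic Theory*, 68:258–265, 1996.

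S. Morris. Trade with heterogeneous prior beliefs and asymmetric information. *Econometrica*, 62:1327–1347, 1994.

I. Panageas, N. Patris, S. Skoulakis, and V. Cevher. Exponential lower bounds for fictitious play in potential games. In *Advances in Neural Information Processing Systems*, 2023.

J. Robinson. An iterative method of solving a game. *Annals of Mathematics*, 54:296–301, 1951.

M. O. Sayin and K. A. Cetiner. On the heterogeneity of independent learning dynamics in zero-sum stochastic games. In *Learning for Dynamics and Control*, 2022. arXiv:2112.06181.

M. O. Sayin, F. Parise, and A. Ozdaglar. Fictitious play in zero-sum stochastic games. *SIAM J. Control Optim.*, 60, 2022. arXiv:2010.04223.

M. O. Sayin, K. Zhang, and A. Ozdaglar. Fictitious play in Markov games with single controller. In *ACM Conference on Economics and Computation*, 2022. arXiv:2205.11389.

B. Swenson, S. Kar, J. Xavier, and D. S. Leslie. Robustness properties in fictitious-play-type algorithms. *SIAM J. Control Optim.*, 55, 2017. arXiv:1609.08830.
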